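\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Tur\'an's Power Sums Beyond the Random Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

How many consecutive power sums of $n$ unimodular numbers can be kept below $\delta n$? Erd\H os and R\'enyi \cite{ER}, Tur\'an (theorem 11.6 in \cite{Turan}) and Kahane \cite{Kah} chose the numbers at random and added up the probabilities of failure. As far as I know, Kahane's estimate is still the best one when $n\delta^2$ is large compared with $\log^2 n$. This article locates the point where the random choice stops working, and goes past it by a factor of order $n$ for each fixed $\delta$, and of order $n/\log(2/\delta)$ when $\delta$ tends to $0$. Part~1 contains the main statements, parts~2 and~3 the proof, and part~4 the case of cyclic groups, which is the one used in compressive sampling.

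\section{Kahane's theorem and its improvement}

We write $\T=\R/\Z$, $e(x)=e^{2\pi ix}$ and $S_m=\sum_{j=1}^n e(mx_j)$. We look for real $x_1,\ldots,x_n$ such that
$$
|S_m|<\delta n\qquad(1\le m\le M)
\leqno(1)
$$
with $M$ as large as possible.

\vskip2mm

\textsc{Theorem} A (theorem 1 in \cite{Kah}).--- \textit{Let $n\ge2$, $0<\delta<1$, and let the $x_j$ be independent and uniform on $\T$. For every integer $\nu\ge3$, the probability that $(1)$ fails is at most $M\nu\exp(-n\delta^2\cos^2\frac\pi\nu)$.}

\vskip2mm

With the best $\nu$, and $n\delta^2$ large, this gives (1) for $M$ of order
$$
\frac{e^{n\delta^2}}{\delta\sqrt n}\,.
\leqno(2)
$$
When $n\delta^2$ is small compared with $\log^2n$, Andersson does better by means of a character sum of Katz \cite{Katz}. The two ranges are compared in \cite{BDFKK}.

\vskip2mm

\textsc{Theorem} B (lemma 1 in \cite{And}).--- \textit{If $n$ is a prime power and $d\ge2$ an integer, there are real $x_1,\ldots,x_n$ with $|S_m|\le(d-1)\sqrt n$ for $1\le m\le n^d-2$.}

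\vskip2mm

To state the improvement we need the modified Bessel functions and a Cram\'er transform:
$$
B_k(u)=\int_0^1e^{u\cos2\pi\phi}\cos2\pi k\phi\,d\phi,\quad B=B_0,\quad
I(\delta)=\sup_{u>0}\,(u\delta-\log B(u)).
$$
Since $B(u)\le e^{u^2/4}$, we have $I(\delta)\ge\delta^2$. Moreover $I(\delta)=\delta^2+\frac14\delta^4+O(\delta^6)$ near $0$, and $I(\delta)\to\infty$ as $\delta\to1$.

\vskip2mm

\textsc{Theorem} 1.--- \textit{For every $\delta_0<1$ there is $c>0$ with the following property. For all $n\ge2$ and $0<\delta\le\delta_0$ there are real $x_1,\ldots,x_n$ satisfying $(1)$ with}
$$
M=\frac{c\,n}{\log(2/\delta)}\;e^{nI(\delta)}.
\leqno(3)
$$

\textsc{Corollary}.--- \textit{There is an absolute constant $C$ such that, for all $M\ge n\ge2$,}
$$
\min_{x_1,\ldots,x_n}\ \max_{1\le m\le M}|S_m|\le\sqrt{n\log\frac{CM\log n}{n}}\,.
$$

Up to the factor $\log n$ under the logarithm, this has the shape of Spencer's discrepancy bound \cite{Spe}, with leading constant $1$.

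There are two steps from (2) to (3). The first leads to $e^{nI(\delta)}$. It is an exponential gain for fixed $\delta$, but it needs only classical large deviations. We shall see (Theorem~3) that $e^{nI(\delta)}$ is the true threshold of the random choice, so that no sharpening of the tail estimates can go further. The second step, the factor $n/\log(2/\delta)$, is the main point.

The closest earlier results concern other objects. Schmidt \cite{Sch} gained a factor of the order of the dimension over the Minkowski--Hlawka theorem by inclusion and exclusion (see also \cite{Kla2}). For linear codes of fixed relative distance, a factor of the order of the length was gained over the Gilbert--Varshamov bound by Gaborit and Z\'emor \cite{GZ} at rate $\frac12$, and in general by Yuan and Zhu \cite{YZ} and Saglam \cite{Sag}. Part~2 adapts Schmidt's idea and gains a factor $n\delta^2$. Part~3 uses another method to gain the remaining factor $\delta^{-2}/\log(2/\delta)$. The principle of running a random process while holding back the constraints about to fail is familiar from discrepancy theory and from \cite{Kla1}.

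The proof does not need the frequencies to be consecutive. Let $G$ be $\T$ or its subgroup of order $N$, so that the dual group $\hat G$ is $\Z$ or $\Z_N=\Z/N\Z$.

\vskip2mm

\textsc{Theorem} 2.--- \textit{For every $\delta_0<1$ there are $\kappa>0$ and $n_0$, independent of $G$, with the following property. Let $n\ge n_0$, $0<\delta\le\delta_0$ and $n\delta^2\ge10^{-4}\log^2n$. If $\Lambda\subset\hat G\setminus\{0\}$ and}
$$
|\Lambda|\le\frac{\kappa\,n}{\log(2/\delta)}\,e^{nI(\delta)},
$$
\textit{there are $x_1,\ldots,x_n\in G$ such that $|S_m|<\delta n$ for all $m\in\Lambda$.}

\vskip2mm

Let us deduce Theorem 1. Put $L=n\delta^2$, and note that $nI(\delta)/L$ is bounded for $\delta\le\delta_0$. If $L$ is below a given constant and $c$ is small, (3) is less than $n$ and $x_j=j/n$ will do. So we may suppose $n$ large and $L\ge10^4$. By Theorem~2 we may also suppose $L<10^{-4}\log^2n$, and then $nI(\delta)\le2L$. As in \cite{And}, write $n$ as a sum of distinct powers of $2$. Apply Theorem~B, with $d=[\sqrt L/5]$, to each of those which are $\ge\sqrt n$. Fewer than $2\sqrt n$ points remain, and we choose them arbitrarily. For $1\le m\le n^{d/2}-2$ we get
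$$
|S_m|\le4(d-1)\sqrt n+2\sqrt n<\sqrt{Ln}=\delta n.
$$
This range contains (3), because $\frac d2\log n\ge\frac1{20}\sqrt L\log n\ge2L+3\log n$.

For the corollary, fix $\delta_0$ with $I(\delta_0)\ge1$ and define $\delta$ by $n\delta^2=\log(CMn^{-1}\log n)$, which is $\ge1$ for large $C$. If $\delta\ge1$ there is nothing to prove. Otherwise apply Theorem~1 to $\delta'=\min(\delta,\delta_0)$, for which $I(\delta')\ge\delta^2$ and $\log(2/\delta')=O(\log n)$.

\section{The random choice and its limits}

In parts 2 and 3 we write
$$
t=\delta n,\qquad L=n\delta^2,\qquad\ell=\log(2/\delta),\qquad I=I(\delta),\qquad M=|\Lambda|,
$$
and we assume that $n$ is large and
$$
\delta\le\delta_0,\qquad L\ge10^{-4}\log^2n,\qquad M\le ne^{nI}.
\leqno(4)
$$
Thus $\ell\le\log n$, and every fixed power of $n$ is $e^{o(L)}$. As $|S_{-m}|=|S_m|$, we also assume that no two distinct elements of $\Lambda$ are opposite. The letters $c,C$ denote positive constants depending on $\delta_0$, which may change from line to line.

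Define $u>0$ by $B_1(u)=\delta B(u)$. The function $\log B$ is smooth and even, and its second derivative, being a variance, lies in $(0,1]$. Hence
$$
e^{-nI}=B(u)^ne^{-ut},\qquad\delta\le u\le C\delta,\qquad\log B(u)\ge c\delta^2,\qquad L\le nI\le CL.
$$
The sequence $e^{-u}B_k(u)$, $k\in\Z$, is the law of the difference of two independent Poisson variables of parameter $u/2$. It is therefore even and log-concave, and
$$
0\le B_k(u)\le\delta^{|k|}B(u).
\leqno(5)
$$
We denote by $Z_k$ a sum of $k$ independent variables uniform on the unit circle. The first lemma is of the classical Cram\'er--Bahadur--Rao type.

\vskip2mm

\textsc{Lemma} 1.--- \textit{For $n/2\le k\le n$ and $r\ge0$,}
$$
P(|Z_k|\ge r)\le C(1+r/t)^{1/2}B(u)^ke^{-ur}.
$$
\textit{Moreover $P(|Z_n|\ge t+1)\ge ce^{-nI}$.}

\vskip2mm

\textit{Proof}. Let $X=\re Z_k$ and $dP'=B(u)^{-k}e^{uX}dP$. Under $P'$, $X$ is a sum of $k$ independent copies of a bounded variable with mean $\delta$ and variance $\ge c$. By the Berry--Esseen theorem, $X$ falls in any given interval of length $1/\delta$ with $P'$-probability $\le CL^{-1/2}$. Summing over consecutive intervals,
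$$
P(X\ge r)\le CL^{-1/2}B(u)^ke^{-ur}\qquad(r\in\R).
$$
Under $P$ the argument of $Z_k$ is uniform and independent of its modulus. If $|Z_k|\ge r$ and $|\arg Z_k|\le(1+\delta r)^{-1/2}$, then $X\ge r-1/\delta$. The upper bound follows.

For $k=n$ and a large constant $C_0$, the Berry--Esseen theorem also gives $P'(t+1\le X\le t+C_0/\delta)\ge L^{-1/2}$. Since $\arccos\frac1{1+y}\le\sqrt{2y}$, we obtain
$$
cL^{-1/2}e^{-nI}\le P(X\ge t+1)\le E\Big(\sqrt{(|Z_n|-t)/t}\ ;\ |Z_n|\ge t+1\Big).
$$
By the upper bound $E(|Z_n|-t)_+/t\le CL^{-1}e^{-nI}$, and the Cauchy--Schwarz inequality ends the proof.

\vskip2mm

We shall use the functions
$$
g_r(z)=\Big(1+\exp\big(2u(r-\sqrt{1+|z|^2})\big)\Big)^{-1}\qquad(z\in\C,\ 0\le r\le t).
$$
The gradient of $\log g_r$ has norm $\le2u$, and its second derivatives are bounded. We have $g_r\ge\frac12$ on $|z|\ge r$, and $g_r$ is within constant factors of
$$
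\min(1,e^{2u(|z|-r)})=\int_{-\infty}^r2ue^{2u(y-r)}1_{|z|\ge y}\,dy.
$$
So Lemma 1 gives
$$
Eg_r(Z_k)\le CB(u)^ke^{-ur}\qquad(n/2\le k\le n).
\leqno(6)
$$

Fix $A\ge1$. Until the end of this part the constants may depend on $A$. We write $f\prec g$ if $f$ is a real $C^2$ function on $\C$ whose partial derivatives of orders $0,1,2$ are bounded in modulus by $Ag$. A \textit{weight} is a positive function $g$ such that
$$
g\prec g,\qquad g(z)\le n^Ae^{u(|z|-t)}.
$$
A weight satisfies
$$
g(z)\le n^Ce^{-ut}\int_0^1e^{u\re(ze(-\xi))}d\xi\qquad(|z|\le n).
\leqno(7)
$$

In view of part 3 we work with $n'\le n$ points. Let $x_1,\ldots,x_{n'}$ be independent and uniform on $G$, let $g$ be a weight, and put
$$
S'_m=\sum_{j=1}^{n'}e(mx_j),\quad f_F=\prod_{m\in F}f(S'_m),\quad\bar f=Ef(Z_{n'}),\quad\mu=\max(1,M\bar g).
$$
By (7), $\bar g\le n^Ce^{-nI}$. We set
$$
\eta=\frac{1-\delta_0}4,\qquad H=e^{\eta^2L/6},\qquad K=\lceil\alpha L\rceil,
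$$
where $\alpha>0$ is a small constant; in particular we require $(5A)^K\le H$.

A \textit{relation} is a vector $a\in\Z^\Lambda$ with $\sum a_mm=0$ in $\hat G$. As in the theory of good lattice points, we measure it by $\|a\|=\prod\max(1,|a_m|)$. A set $F\subset\Lambda$ is \textit{free} if it supports no relation $a\ne0$ with $\|a\|\le H$.

Let $F$ be free, with $k\le K$ elements. We compare the vectors $(mx_j)_{m\in F}$ with independent vectors $\phi_j$ uniform on $\T^F$. The symbol $\tilde E$ denotes expectation in this second model, where $S'_m$ is replaced by $\sum_je(\phi_{j,m})$. We allow an extra factor
$$
q(x)=1+v\cos2\pi(m_0x-\omega)\qquad(m_0\in\hat G,\ \omega\in\T,\ 0\le v\le\tfrac12).
$$
If $m_0=\sum_Fb_mm$ for some $b\in\Z^F$ with $\|b\|\le H^{1/2}$, we fix such a $b$ and put $\tilde q(\phi)=1+v\cos2\pi(b\cdot\phi-\omega)$. Otherwise we put $\tilde q=1$.

\vskip2mm

\textsc{Lemma} 2.--- \textit{If $f\prec g$, then}
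$$
\Big|E\,f_F\prod_jq(x_j)-\tilde E\,f_F\prod_j\tilde q(\phi_j)\Big|\le H^{-1/8}\,\tilde E\,g_F\prod_j\tilde q(\phi_j).
$$

\textit{Proof}. We replace one point at a time, following Lindeberg. For fixed $z_m\in\C$ let $U(\phi)=\prod_Ff(z_m+e(\phi_m))$. Two integrations by parts in each variable give $|\hat U(a)|\le C^k\|a\|^{-2}\prod_Fg(z_m)$. Expand
$$
\Delta=\int_Gq(x)\,U\big((mx)_{m\in F}\big)dx-\int_{\T^F}\tilde q\,U\,d\phi
$$
in Fourier series. The terms which do not cancel come from relations $a\ne0$, and from vectors with $\sum a_mm=\pm m_0$, other than $\pm b$ when $b$ exists. All of them satisfy $\|a\|>2^{-k}H^{1/2}$. This is clear for relations, and when there is no $b$. In the last case $a\mp b$ is a nonzero relation, so that $H<\|a\mp b\|\le2^k\|a\|\,\|b\|$. The sum of $\|a\|^{-2}$ over these vectors is at most $2^{k/2}H^{-1/4}\sum\|a\|^{-3/2}\le C^kH^{-1/4}$. Since $\tilde q\ge\frac12$ and $g(z)\le Cg(z+e(\phi))$,
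$$
|\Delta|\le\varepsilon\int_{\T^F}\tilde q(\phi)\prod_Fg(z_m+e(\phi_m))\,d\phi,\qquad\varepsilon=C^{k+1}H^{-1/4}.
$$
Let $E_i(f)$ be the expectation in the lemma when the first $i$ points follow the true model and the others the second model. Conditioning on all points but the $i$-th, we get $|E_i(f)-E_{i-1}(f)|\le\varepsilon E_{i-1}(g)$. If $\alpha$ is small, $3n\varepsilon\le H^{-1/8}$. The case $f=g$ then gives $E_i(g)\le(1+\varepsilon)^nE_0(g)\le3E_0(g)$, and we sum over $i$.

\vskip2mm

With $v=0$ we get in particular $Eg_F\le2(\mu/M)^k$. The next lemma says that one more sum is still unlikely to be large, even if its frequency is tied to those of $F$.

\vskip2mm

\textsc{Lemma} 3.--- \textit{For every $m_0\in\Lambda\setminus F$,}
$$
E\,g_F\min(1,g(S'_{m_0}))\le n^CH^{-6}(\mu/M)^k.
$$

\textit{Proof}. Where $|S'_{m_0}|<(1-\eta)t$ we have $g(S'_{m_0})\le n^Ae^{-\eta L}\le n^AH^{-6}$, which is enough. Elsewhere we use Kahane's polygon: one of a bounded number of fixed directions $\omega$ satisfies $\re(e(-\omega)S'_{m_0})\ge(1-2\eta)t$. Take $v=\eta\delta$. As $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, this direction gives $\prod q(x_j)\ge e^{\eta(1-3\eta)L}$. By Lemma~2 it suffices to prove
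$$
\tilde E\,g_F\prod_j\tilde q(\phi_j)\le n^Ce^{\eta(1-4\eta)L}(\mu/M)^k.
\leqno(8)
$$
This is obvious if $\tilde q=1$. Otherwise $\sum|b_m|\ge2$, because $m_0$ is neither $0$ nor $\pm m$ with $m\in F$. Choose $J\subset F$, with one or two elements, such that $\sum_J|b_m|\ge2$. For $m\in J$ bound $g(S'_m)$ by (7), and integrate over the variables $\phi_{j,m}$, $m\in J$. By (5), each $j$ contributes at most
$$
B(u)^{|J|}+v\prod_{m\in J}B_{b_m}(u)\le B(u)^{|J|}(1+v\delta^2),
$$
whatever the other variables are. Hence the left side of (8) is at most
$$
(n^Ce^{-nI})^{|J|}\,e^{v\delta^2n}\,\bar g^{\,k-|J|}.
$$
Now $e^{-nI}\le n\mu/M$ by (4), and $v\delta^2n=\eta\delta L\le\eta(1-4\eta)L$. This proves (8).

\vskip2mm

Call $(F,m_0)$ a \textit{critical pair} if $F$ is free, $|F|<K$, $m_0\in\Lambda$, and $F\cup\{m_0\}$ is not free. A given $F$ belongs to at most $5^KH^3$ critical pairs. Indeed, at most $H^2\sum\|a\|^{-2}\le5^KH^2$ vectors $a\in\Z^{|F|+1}$ have $\|a\|\le H$. The coefficient of $m_0$ must be nonzero, and it is at most $H$ in modulus, so each vector allows at most $H$ values of $m_0$. Since $\sum_k\binom Mk(\mu/M)^k\le e^\mu$, Lemma~3 gives
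$$
\sum_{(F,m_0)\ \mathrm{critical}}E\,g_F\min(1,g(S'_{m_0}))\le n^C5^KH^{-3}e^\mu.
\leqno(9)
$$

When $g\le1$ we define the \textit{depth} of a frequency and the \textit{cost} of a vector by
$$
d_m=1+\log\frac1{g(S'_m)}\,,\qquad\cost(a)=\sum_{m:\,a_m\ne0}(d_m+\log|a_m|).
\leqno(10)
$$
Because $d_m\ge\log2$, we have $\cost(a\pm a')\le\cost(a)+\cost(a')$.

\vskip2mm

\textsc{Proposition}.--- \textit{There is $\beta>0$, depending only on $\delta_0$ and $A$, such that the following holds for large $n$ and every weight $g$ with $M\bar g\le\beta L$.}

(i) \textit{If $0\le f\le1$ and $f\prec g$, then}
$$
\Big|E\prod_{m\in\Lambda}(1-f(S'_m))-(1-\bar f)^M\Big|\le e^{-\beta L}.
$$

(ii) \textit{If $g\le1$, then with probability at least $1-e^{-\beta L}$ every nonzero relation has cost greater than $\beta L$.}

\vskip2mm

\textit{Proof}. (i) Order $\Lambda$. Let $\FF$ be the family of free sets with fewer than $K$ elements. Let $\partial\FF$ consist of the sets outside $\FF$ which fall into $\FF$ when their largest element is removed. For $y_m\in[0,1]$ and $y_F=\prod_Fy_m$ we have the inequality of Brun's sieve,
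$$
\Big|\prod_\Lambda(1-y_m)-\sum_{F\in\FF}(-1)^{|F|}y_F\Big|\le\sum_{F\in\partial\FF}y_F.
$$
It is obtained by iterating the identity $\prod_m(1-y_m)=1-\sum_my_m\prod_{m'>m}(1-y_{m'})$ and stopping as soon as the selected set leaves $\FF$. A member of $\partial\FF$ either is free with $K$ elements or comes from a critical pair.

Use this with $y_m=f(S'_m)\le A\min(1,g(S'_m))$, take expectations, and compare with the case $y_m=\bar f$. By Lemma~2 the sums over $\FF$ differ by at most $H^{-1/8}e^\mu$. The free sets with $K$ elements contribute at most $3(A\mu)^K/K!$ in all. The critical pairs contribute at most $n^CH^{-2}e^\mu$ in the first case, by (9), and at most $5^KH^3\bar fe^{A\mu}\le n^CH^{-2}e^{A\mu}$ in the second. The total is at most
$$
3(eA\mu/K)^K+n^CH^{-1/8}e^{A\mu}.
$$
As $\mu\le\beta L$, this is less than $e^{-\beta L}$ if $\beta$ is small enough.

(ii) Take $\beta\le\min(\alpha,\eta^2/12)$. The support of a nonzero relation of cost $\le\beta L$ is not free and has at most $K$ elements. A minimal non-free subset of it gives a critical pair with $g_F\,g(S'_{m_0})\ge e^{-\beta L}$. By (9) and Markov's inequality this has probability at most $n^CH^{-2}e^{2\beta L}\le e^{-\beta L}$.

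\vskip2mm

Let $f_r$ be a smooth radial function with values in $[0,1]$ and first and second derivatives bounded by an absolute constant, equal to $0$ for $|z|\le r-1$ and to $1$ for $|z|\ge r$. Applying (i) with $n'=n$, $g=g_t$ and $f=f_t$ or $f_{t+1}$, we arrive at the precise form of Theorem~A.

\vskip2mm

\textsc{Theorem} 3.--- \textit{Under the assumptions of this part, let $x_1,\ldots,x_n$ be independent and uniform on $G$, and put $p_\pm=P(|Z_n|\ge t\pm1)$. Then $ce^{-nI}\le p_+\le p_-\le Ce^{-nI}$, and for $M\le cLe^{nI}$}
$$
(1-p_-)^M-e^{-\beta L}\le P(\forall m\in\Lambda\ \ |S_m|<\delta n)\le(1-p_+)^M+e^{-\beta L}.
$$

So the probability of success tends to $1$ exactly when $Me^{-nI}\to0$, and to $0$ exactly when $Me^{-nI}\to\infty$ (for larger $M$, pass to a subset of $\Lambda$). It stays positive while $Me^{-nI}$ is below a small multiple of $n\delta^2$. This already proves Theorem~2 for fixed $\delta$.

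\section{A guided choice of the last points}

We now prove Theorem 2 in general. Most of the points are supplied by the proposition, and the last ones are drawn one by one from laws which depend on the past. The reason for the gain is the following. Keeping one dangerous sum inside the disc changes the law of a step by about $\delta$, and such changes add up in squares. So the absence of relations of cost $\le\beta L$ lets us control far more than $L$ sums together.

Suppose $M\le\kappa ne^{nI}/\ell$. We shall choose a large constant $D\ge1$, then $\kappa$, then $n_0$. The constants $c,C,A,\beta$ will not depend on $D$ or $\kappa$. Those written $C_D$ may depend on $D$, but not on $\kappa$.

\vskip2mm

\textit{The first points}. Let $s=\lceil C_1\ell/\delta^2\rceil$, with $C_1$ so large that $B(u)^{-s}e^{2u\sqrt s}\le\delta^2$. By (4), $s=o(n)$. Put
$$
n'=n-s,\qquad r=t-\frac{D+1}\delta-2\sqrt s,\qquad\theta=\min\Big(1,\frac D\ell\Big),
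$$
so that $r\sim t$, and
$$
g=g_r,\qquad\gamma_j(z)=E\,g_t(z+Z_j)^2,\qquad w=g^{-\theta}\gamma_s.
$$
Since $Ee^{4u|Z_s|}\le4e^{8u^2s}\le e^{C\ell}$ and $g_t\le g$, we have $\gamma_s\le e^{C\ell}g^2$. By (6),
$$
\bar g\le C_D\delta^2e^{-nI},\qquad\bar\gamma_s=Eg_t(Z_n)^2\le Ce^{-nI}.
$$
Writing $w=\gamma_s^{1-\theta}(\gamma_s/g)^\theta$, and using H\"older's inequality and $\theta\ell\le D$, we get
$$
\bar w\le\bar\gamma_s^{\,1-\theta}(e^{C\ell}\bar g)^\theta\le C_De^{-nI}.
$$

Let
$$
g^*=g+\delta^2w,\qquad f=1-(1-f_r)e^{-\delta^2w}.
$$
For each of the functions $g$, $g^{-\theta}$, $\gamma_s$, the first and second derivatives are bounded by $C$ times the function. The same is then true of $w$ and $g^*$. Moreover, for large $n$,
$$
g^*(z)\le e^{C\ell}g(z)\le C_De^{C\ell}e^{u(|z|-t)}\le n^Ce^{u(|z|-t)}.
$$
So $g$ and $g^*$ are weights, with an $A$ independent of $D$. We also have $f\prec g^*$, because $f_r\prec g$ and $(y+y^2)e^{-y}\le y$ for $y\ge0$. This fixes $A$ and $\beta$.

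We have $M\overline{g^*}\le C_D\kappa L/\ell$. Hence $(1-\bar f)^M\ge e^{-\sigma}$ with $\sigma=C_D\kappa L/\ell$. If $\kappa$ is small, the proposition applies and $\sigma\le\beta L/2$. Use (i) for $g^*$ and (ii) for $g$. The integral of $\prod(1-f(S'_m))$ over the event described in (ii) is at least $e^{-\sigma}-2e^{-\beta L}\ge\frac12e^{-\sigma}$. We fix $x_1,\ldots,x_{n'}$ in this event so that the product is at least $\frac12e^{-\sigma}$. Since $L/\ell\to\infty$, we obtain
$$
|S'_m|<r\quad(m\in\Lambda),\qquad\sum_{m\in\Lambda}w(S'_m)\le C_D\frac{\kappa n}\ell\,,
\leqno(11)
$$
$$
\cost(a)>\beta L\quad\hbox{for every relation }a\ne0.
\leqno(12)
$$
The depths and costs (10) are fixed from now on. Let
$$
W=\{m\in\Lambda:\ d_m\le\beta L/4\}.
$$
As $d_m\le C+2u(t-|S'_m|)$ and $ut\le CL$, there is $c_1>0$, independent of $D$, such that
$$
|S'_m|\le(1-c_1)t\qquad(m\in\Lambda\setminus W).
\leqno(13)
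$$

\vskip2mm

\textit{A potential}. Put $R=(\log n)/D\ge1$. Let $\chi$ be the radial function which equals $1$ for $|z|\le t-(D+1)/\delta$, then decreases according to
$$
\frac{d\chi}{d|z|}=-\delta\min(1,R\chi)
$$
until it reaches $1/n$, and is constant afterwards. The descent takes a length at most $1/\delta+(\log n)/(R\delta)$, so $\chi(z)=1/n$ for $|z|\ge t$. Put
$$
h_j(z)=E\,\chi(z+Z_j)^2.
$$
Then $n^{-2}\le h_j\le1$, and $\log h_j$ is Lipschitz with constant $2R\delta$. For $|z-z'|\le2$ we have $|\chi(z)-\chi(z')|\le C_D\delta|z-z'|g_t(z)$, whence, by Minkowski's inequality,
$$
\Big|\sqrt{h_j(z)}-\sqrt{h_j(z')}\Big|\le C_D\,\delta\,|z-z'|\sqrt{\gamma_j(z)}\,.
\leqno(14)
$$

When $j$ points remain to be chosen, let $z_m$ be the sum of the $e(mx)$ over the points $x$ already chosen, and put
$$
\Phi_j=\sum_{m\in W}\Phi_{j,m},\qquad\Phi_{j,m}=e^{\theta d_m}\frac{\gamma_j(z_m)}{h_j(z_m)}\,.
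$$
By (11), $h_s(S'_m)\ge P(|Z_s|\le2\sqrt s)\ge\frac34$, so that $\Phi_s\le4\sum w(S'_m)$. Hence
$$
\Phi_s\le\Phi^*/8,\qquad\hbox{where }\Phi^*=C_D\kappa n/\ell.
$$
We take $\kappa$ so small that $\Phi^*\le n$.

\vskip2mm

\textsc{Lemma} 4.--- \textit{Let $D\ge2\cdot10^6/\beta$ and let $\kappa$ be small enough. If $1\le j\le s$ and $\Phi_j\le\Phi^*$, there is a probability measure $\pi$ on $G$ such that, when the next point is drawn from $\pi$,}
$$
E\Phi_{j-1}\le(1+n^{-2})\Phi_j,
\leqno(15)
$$
$$
\Big|\int e(my)\,d\pi(y)\Big|\le CR\delta\qquad(m\in\hat G\setminus\{0\}).
\leqno(16)
$$

\textit{Proof}. For $m\in W$ let
$$
\psi_m(\phi)=\Big(\frac{h_{j-1}(z_m+e(\phi))}{h_j(z_m)}\Big)^{1/2}\qquad(\phi\in\T).
$$
Then $\psi_m^2$ is a probability density. It is the law of a step in Doob's $h$-transform, and we want $my$ to have nearly this law for all $m\in W$ at once. To keep positivity we truncate before squaring, as in Selberg's sieve.

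By (14) and Parseval's formula,
$$
\sum_kk^2|\hat\psi_m(k)|^2\le C_D\delta^2\frac{\gamma_j(z_m)}{h_j(z_m)}\,.
$$
The function $\Psi(\phi)=\prod_W\psi_m(\phi_m)$ has norm $1$ in $L^2(\T^W)$, and
$$
\begin{aligned}
\sum_{a\in\Z^W}|\hat\Psi(a)|^2e^{\theta\cost(a)}
&=\prod_{m\in W}\Big(|\hat\psi_m(0)|^2+e^{\theta d_m}\sum_{k\ne0}|k|^\theta|\hat\psi_m(k)|^2\Big)\\
&\le\exp(C_D\delta^2\Phi_j)\le\exp(C_D\kappa L/\ell)\le e^{\theta\beta L/8}.
\end{aligned}
$$
The last inequality holds for small $\kappa$, since $\theta\ell\ge\log2$. Let $Q$ be the part of the Fourier series of $\Psi$ where $\cost(a)\le\beta L/4$; it is a trigonometric polynomial. As $\theta L\ge\min(L,10^{-4}D\log n)$,
$$
\|\Psi-Q\|_2^2\le e^{-\theta\beta L/8}\le n^{-20}.
$$
Therefore the density $\rho=|Q|^2/\|Q\|_2^2$ satisfies
$$
\|\rho-\Psi^2\|_1\le Cn^{-10}.
\leqno(17)
$$
Its spectrum lies in $\DD=\{a\in\Z^W:\cost(a)\le\beta L/2\}$, and by (12) the map $a\mapsto\sum a_mm$ is one to one on $\DD$. Define
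$$
d\pi(y)=\rho\big((my)_{m\in W}\big)\,dy,
$$
where $dy$ is the Haar probability of $G$. For $m_0\in\hat G$ we then have
$$
\int e(m_0y)\,d\pi(y)=
\begin{cases}
\int e(a\cdot\phi)\rho(\phi)\,d\phi&\hbox{if }m_0=\sum a_mm,\ a\in\DD,\\
0&\hbox{if there is no such }a.
\end{cases}
\leqno(18)
$$
The case $m_0=0$ shows that $\pi$ is a probability.

If $m_0\ne0$ in the first case of (18), some $a_m$ is nonzero, and
$$
\Big|\int e(a\cdot\phi)\Psi^2d\phi\Big|\le\Big|\int e(a_m\phi)\psi_m^2(\phi)\,d\phi\Big|\le\|\psi_m^2-1\|_1\le\min(2,e^{4R\delta}-1)\le CR\delta.
$$
With (17) this gives (16).

For (15), write $\Phi_{j-1}=\sum_WV_m(my)$, where
$$
V_m(\phi)=e^{\theta d_m}\frac{\gamma_{j-1}(z_m+e(\phi))}{h_{j-1}(z_m+e(\phi))}\,,\qquad\int V_m\psi_m^2\,d\phi=\Phi_{j,m}.
$$
We have $V_m\le Cn^2\Phi_{j,m}$, and $V_m$ is Lipschitz with constant $Cn^3\Phi_{j,m}$. By Jackson's theorem, $V_m$ is uniformly within $Cn^{-7}\Phi_{j,m}$ of a trigonometric polynomial of degree $\le n^{10}$. The frequencies of this polynomial in $\phi_m$ have cost at most $\beta L/4+10\log n$, so they lie in $\DD$. By (18) it has the same integral against $\pi$ as against $\rho$. Using (17) we get
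$$
\Big|\int V_m(my)\,d\pi(y)-\Phi_{j,m}\Big|\le Cn^{-7}\Phi_{j,m},
$$
and (15) follows on summing over $m$.

\vskip2mm

\textit{End of the proof}. Draw the last $s$ points $y_1,\ldots,y_s$ successively from the measures of Lemma~4, which depend continuously on the $z_m$. If the potential ever exceeds $\Phi^*$, draw all further points from the Haar measure. Stopped at that time, $(1+n^{-2})^j\Phi_j$ is a nonnegative supermartingale as $j$ goes down from $s$ to $0$, and it starts below $\Phi^*/4$. So with probability at least $\frac34$ the potential never exceeds $\Phi^*$, and $\Phi_0\le n$. But an $m\in W$ with $|S_m|\ge t$ would contribute at least $g_t(S_m)^2/\chi(S_m)^2\ge n^2/4$ to $\Phi_0$. On this event, therefore, $|S_m|<t$ for all $m\in W$.

Now let $m\in\Lambda\setminus W$. By (16) and (4), the conditional means of the $e(my_i)$ add up in modulus to at most
$$
CRs\delta\le\frac{C\ell\log n}{D\delta}\le\frac{Ct}D\,.
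$$
We choose $D\ge2\cdot10^6/\beta$ so that this is at most $c_1t/2$. Azuma's inequality, applied to the real and imaginary parts, gives
$$
P\Big(\Big|\sum_{i=1}^se(my_i)\Big|\ge c_1t\Big)\le4e^{-ct^2/s}\le4e^{-cL^2/\ell}.
$$
Since $M\le e^{CL}$ and $L/\ell\to\infty$, the sum of these probabilities over $m$ is less than $\frac14$. In view of (13), with probability at least $\frac12$ we have $|S_m|<t$ for all $m\in\Lambda$. This proves Theorem~2, and Theorem~1 with it.

\section{The discrete case and compressive sampling}

Kahane's discrete theorem (theorem 2 in \cite{Kah}) concerns a prime $N\ge5$, and gives existence for $N$ up to the order (2). Taking $\Lambda=\Z_N\setminus\{0\}$ in Theorem~2, we enlarge the range and remove the arithmetical condition.

\vskip2mm

\textsc{Theorem} 4.--- \textit{Let $n$ and $\delta$ be as in Theorem $2$. For every integer $N$, prime or not, such that}
$$
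2\le N\le\frac{\kappa\,n}{\log(2/\delta)}\,e^{nI(\delta)},
$$
\textit{there are $X_1,\ldots,X_n\in\Z_N$, not necessarily distinct, with}
$$
\Big|\sum_{j=1}^ne^{2\pi imX_j/N}\Big|<\delta n\qquad(m\in\Z_N\setminus\{0\}).
$$

Take $\delta=\frac1{2T}$, with $T$ a positive integer, and let $\Omega$ be the set of the $X_j$. The conclusion is then the hypothesis of Kahane's criterion (statement $(\beta)$ in \cite{Kah}). It implies that every signal on $\Z_N$ carried by at most $T$ points is the unique signal of least $\ell^1$ norm having its Fourier coefficients on $\Omega$. So, for $n$ large and $n\ge T^2\log^2n$, the criterion can be met with at most $n$ frequencies as soon as
$$
n\ge4T^2\log\frac{N\log4T}{\kappa\,n}\,,
$$
whereas theorem 3 in \cite{Kah} takes $n=4CT^2\log N$ with $C>1$. This concerns the criterion only. For large $T$, recovery itself is possible from far fewer frequencies through restricted isometries (see \cite{BIK}).

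Three questions are left open. The points found here are not explicit, so Tur\'an's request for an explicit system is not answered. I do not know whether $\log(2/\delta)$ can be removed from (3), or whether the factor $n$ can become $n^2$, as it does for lattice packings of spheres \cite{Kla1}. Finally, the exponent $I(\delta)$ is shown to be the right one only for the random choice: for arbitrary points and small $\delta$, Levenshtein's bound (see \cite{BDFKK}) still leaves room for $\log M$ of order $n\delta^2\log(1/\delta)$.

\end{document}
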